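# Two Actions Suffice: A Parameter-Free Extension Scheme for Learning Automata

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parameter-free learning automata have been designed for two actions and then extended to $r$ actions case by case. This paper gives a general extension that also removes the tuning. The two-action automaton is a black box with a tuning level $k$ and a random running time. When it compares the optimal action with action $j$, we assume that it is never strongly biased against the optimal action, that it is accurate from some unknown level $k_j$ on, and that its mean running time is at most $t_j2^{k-k_j}$. On other pairs it may answer arbitrarily or never stop. The proposed scheme errs with probability at most $\delta$ and uses $O\big(H(\ln(1/\delta)+\mathrm{Ent})+t_{\max}\ln(1+k_{\max})\big)$ interactions on average, where $H=\sum_jt_j$ and Ent is the entropy of the levels $k_j$ weighted by $t_j$. Each of the three terms is necessary on suitable instances. An automaton that needs no tuning and errs with probability at most $1/5$ is extended with no increase in error, at a constant multiple of the cost of its $r-1$ runs against the optimal action. That constant tends to one, uniformly in $r$, if the error tends to zero and a much faster rough automaton is also available.**

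***Index Terms*—Learning automaton, parameter-free, best-arm identification, black-box reduction.**

## I. Introduction

A learning automaton (LA) looks for the best of $r$ actions by trying them in an unknown stochastic environment [1]. Three quantities describe how well it does so.

- The *accuracy* is the probability that it ends on the optimal action.
- The *convergence rate* is the mean number of interactions it uses.
- The *convergence time* also counts the computation between interactions.

Classical schemes such as discretized pursuit [2] have a resolution that must be tuned to each environment. The parameter-free schemes of Ge [3] and Guo *et al.* [4] avoid tuning, but they rely on Monte Carlo integration to pass from two actions to many. The EPFLA of Di *et al.* [5] replaces the integration by pairwise comparisons, with the aim of carrying the efficiency of a two-action rule over to any number of actions. The evidence for this efficiency is experimental. The analysis in [5] gives no bound on the convergence rate, and its threshold depends on the environment.

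Two general questions lie behind these designs. Can every two-action automaton be extended to $r$ actions without losing accuracy or speed? If it needs tuning, what does it cost to dispense with the tuning as well? A natural benchmark is a user who already knows the optimal action and runs a tuned two-action automaton once against each rival. A knockout tournament does not approach this benchmark. Its errors accumulate, and two nearly equal inferior actions can occupy it indefinitely.

Answers are known for particular kinds of feedback. For sub-Gaussian rewards, a line of work including [6]–[8] led to the proof of the gap-entropy conjecture by Aronow, Kallus and Lopatto [9]; see also [10]. The variance-dependent bound of [11] carries an iterated logarithm for every action. For noisy comparisons of unit cost, the order and the leading constant of maximum finding are given in [12] and [13]. For duels with a Condorcet winner, [14] and [15] give bounds up to logarithmic factors. These results do not cover comparison procedures whose tuning and running time are both unknown.

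This paper proposes the pairwise extension learning automaton (PELA), which handles such procedures under the assumptions of Section II. Its contributions are the following.

1) PELA has the error probability $\delta$ as its only parameter. Its cost is at most the benchmark times $O(\ln(1/\delta)+\mathrm{Ent})$, plus one term that is already needed for two actions. No further factor depends on $r$, and its own computation is constant per interaction in the amortized sense (Theorem 1).
2) A two-action automaton that needs no tuning is extended with the same error bound and constant overhead. The overhead approaches one when the error is small and a much faster rough automaton is available (Theorem 2).
3) No term in Theorem 1 can be dropped in general, and deterministic schemes lose a factor of order $r$ (Theorem 3). Two of these lower bounds are transferred from known results.
4) For binary feedback, we obtain a bound whose iterated logarithm depends on odds ratios instead of gaps. It vanishes when the odds ratios are at least two, however rare the rewards are (Corollary 1).

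Several ingredients are borrowed. A champion that accumulates a budget is due to Assadi and Wang [16], who combined it with random order and a known total complexity in [17]. The separation of search from verification is due to Karnin [18]. Allotting error in proportion to cost comes from [7], [8], and we learn the allotment online in the spirit of universal coding [19]. For Gaussian rewards, Theorem 1 yields another proof of the upper bound in [9], and we do not claim that case as new.

Section II sets up the model and Section III describes PELA. Section IV proves its guarantees, Section V gives lower bounds, Section VI discusses applications, and Section VII concludes.

## II. Background

### A. Two-action automata

The actions are $1,\dots,r$, with $r\ge2$. We are given two-action automata $A_0,A_1,\dots$, indexed by a *level* $k$. For example, $A_k$ may have resolution $2^k$.

A *run* of $A_k$ on a pair $\{i,j\}$ uses fresh interactions with the environment. It lasts at least one interaction and possibly forever. If it ends, it names $i$ or $j$ as the winner. Runs are independent, their law depends only on the level and the pair, and they can be suspended, resumed or abandoned. Let $\pi_k(i,j)$ be the probability that the run ends with winner $i$, and let $T_k(i,j)$ be its mean duration.

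**Definition 1.** An instance is *admissible* if there is an action $*$ and, for each $j\ne *$, an integer $k_j\ge0$ and a number $t_j$ such that

$$\pi_k(*,j)\ge 2/5\quad\text{for all }k,\tag{1}$$

$$\pi_k(*,j)\ge 4/5\quad\text{for all }k\ge k_j,\tag{2}$$

$$T_k(*,j)\le t_j2^{k-k_j}\quad\text{for all }k.\tag{3}$$

The action $*$ is unique by (2) and is called optimal. We think of $k_j$ as the tuned level for the pair $\{*,j\}$ and of $t_j$ as its tuned cost. None of these is known to the learner. Nothing is assumed about pairs that do not contain $*$.

Let $t_{\max}=\max_jt_j$ and $k_{\max}=\max_jk_j$, and define

$$H=\sum_{j\ne *}t_j,\qquad H_k=\sum_{j:\,k_j=k}t_j,\qquad \mathrm{Ent}=\sum_{k:\,H_k>0}\frac{H_k}{H}\ln\frac{H}{H_k}.$$

We abbreviate $\Phi=H(1+\mathrm{Ent})$.

A *scheme* accesses the environment only through runs, and observes only when they end and who wins. Its total number of interactions is $T$. It is *$\delta$-correct* if, on every admissible instance, it stops almost surely and outputs $*$ with probability at least $1-\delta$.

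### B. Probabilistic tools

Besides Wald's identity and the gambler's ruin formulas, we use two standard inequalities.

- Hoeffding's inequality: the average of $n$ independent Bernoulli variables deviates from its mean by at least $x$, in a given direction, with probability at most $e^{-2nx^2}$.
- Doob's inequality for reverse martingales: if $X_1,\dots,X_n$ are nonnegative and exchangeable, then

$$\Pr\Big\{\max_{m\le n}\frac{X_1+\dots+X_m}{m}\ge\mu\Big\}\le\frac{\mathbb EX_1}{\mu}.\tag{4}$$

All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## III. A Pairwise Extension Learning Automaton

### A. Bouts and pilots

A *bout* of $p$ against $j$ at level $k$ consists of $200(4+k-h)$ runs of $A_h$ on $\{p,j\}$, for each $h=0,\dots,k$. Action $p$ *takes* the bout if all these runs end and

- $p$ wins at least $3/4$ of the runs of $A_k$, and
- $p$ wins at least $7/20$ of the runs of $A_h$, for each $h<k$.

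The second condition keeps two actions from reliably beating each other at different levels.

The duration of a bout is unknown, so we measure it. A *pilot* of size $n$ starts $n$ bouts. In each turn it advances every unfinished bout by one interaction. It stops after the first turn at which at least $9n/10$ bouts have ended. The number $b$ of turns is called the *cap*. A pilot uses between $b$ and $nb$ interactions.

### B. Challenges

A *challenge* tries to establish that $p$ is better than $j$ by climbing through the levels. It must divide an error allowance $\epsilon\le1/8$ among infinitely many levels. To do so it keeps a *ledger* $W$, in which $W_k$ is the sum of the caps recorded at level $k$, including those of earlier challenges. Levels that have cost more receive a larger share. The input $M\ge1$ is specified in Section III-C.

**Algorithm 1** Challenge$(p,j,W,M,\epsilon)$

```
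Initialize: Z = M + Σ_k W_k;  S = 0;  d = 0
for k = 0, 1, 2, ... do
    Run a level-k pilot of size n = ⌈50(3 + ln(1+d))⌉; let b be its cap
    S = S + b;  W_k = W_k + b
    if S ≤ Z then  w = W_k / (4Z)                      (inner trial)
    else           w = 1 / (4(d+1)²);  d = d + 1       (outer trial)
    L = ln(1/(εw))
    Play ⌈8L⌉ new level-k bouts, abandoning each after b interactions
    if p takes at least half of them then return "won"
end for
```

One iteration of the loop is a *trial*. Its *index* is the value of $d$ at its start. It *succeeds* if it returns "won" and *fails* otherwise. Inner trials come first, so they all have index zero.

### C. Search and confirmation

*1) Search:* The search maintains a *champion*, initially action 1. It proceeds in passes $s=1,2,\dots$. Each *reign* of a champion has its own ledger, initially zero, and a total *credit* $M$.

At the start of pass $s$, the current champion begins a new reign with $M=B_s:=r2^s$. All $r$ actions are then visited in a fresh uniformly random order. When the visited action $j$ differs from the champion $p$, two steps are taken.

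- The credit $M$ is increased by $2^s$, and Challenge$(p,j,W,M,1/8)$ is started.
- If the reign has used $M$ interactions in total and the challenge has not been won, it is abandoned. Then $j$ becomes champion and begins a reign with $M=0$.

Pass $s$ therefore uses at most $2B_s$ interactions, whatever the runs do.

*2) Confirmation:* Each action $p$ has a single confirmation process with its own ledger, initially zero. It executes Challenge$(p,j,W,1,\delta/2)$ for every $j\ne p$ in index order, and it finishes when all are won. It may be suspended but is never restarted.

**Algorithm 2** PELA

```
Require: δ ≤ 1/4 and an integer q ≥ 1 (q = 1 unless stated otherwise)
repeat
    Advance the search by one interaction
    Advance the confirmation of the current champion by q interactions
until some confirmation has finished
Output: the action whose confirmation finished
```

The search and the $r$ confirmations use separate runs. We can thus analyze each of them as if it were executed alone and without suspension.

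## IV. Proof of Accuracy and Efficiency

We prove six lemmas and then the two main theorems. The instance is admissible throughout. We say that $j$ *blocks* $p$ if, at every level, $p$ takes a bout against $j$ with probability at most $1/20$.

**Lemma 1.** *(a) Action $*$ blocks every other action. Of any two actions, at least one blocks the other.*

*(b) A level-$k$ bout of $*$ against $j$ has mean duration at most $2000\,t_j2^{k-k_j}$. If $k\ge k_j$, then $*$ takes it with probability at least $19/20$.*

*Proof.* By Hoeffding's inequality, the fraction of wins at level $h$ deviates from its mean by $1/20$ in a given direction with probability at most $e^{-(4+k-h)}$. Since $e^{-4}<1/20$, action $j$ blocks $p$ whenever, for every $k$,

$$\pi_k(p,j)\le 7/10\quad\text{or}\quad\pi_h(p,j)\le3/10\text{ for some }h<k.\tag{5}$$

For $j=*$ the first alternative follows from (1).

Now consider any pair. If neither winning probability ever exceeds $7/10$, then (5) holds in both directions. Otherwise let $h$ be the first level at which one does, say $\pi_h(j,p)>7/10$. Then $\pi_h(p,j)<3/10$. The first alternative of (5) holds for $k\le h$ and the second for $k>h$. This proves (a).

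By (3), the mean duration in (b) is at most

$$200\,t_j2^{k-k_j}\sum_{i\ge0}(4+i)2^{-i}=2000\,t_j2^{k-k_j}.$$

For $k\ge k_j$, conditions (1) and (2) bound the probability that $*$ does not take the bout by $\sum_{i\ge0}e^{-4-i}<1/20$. □

Put $\theta_{j,k}=2^{21}t_j2^{k-k_j}$. Call a cap $b$ *good* if a fresh bout on the same pair and level lasts more than $b$ interactions with probability at most $1/5$.

**Lemma 2.** *The following hold conditionally on the history before the challenge or trial concerned.*

*(a) A trial uses at most $64Lb$ interactions.*

*(b) If $j$ blocks $p$, a challenge of $p$ against $j$ is won with probability at most $\epsilon$.*

*(c) A trial of $*$ against $j$ with level $k$ and index $d$ satisfies*

$$\mathbb Eb\le2\theta_{j,k},\qquad \ln(1+d)\,\mathbb E(b-\theta_{j,k})^+\le\theta_{j,k}.$$

*(d) If also $k\ge k_j$, its cap is not good with probability at most $1/(20(d+1))$. Given a good cap, it fails with probability at most $1/(16(d+1))$. Hence it fails with probability at most $1/(8(d+1))$.*

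*Proof.* An inner trial has $W_k\le2Z$. So every trial has $w\le1/(2(d+1))$, which gives

$$L\ge\ln\big(16(d+1)\big).\tag{6}$$

It follows that $n\le55L$ and $\lceil8L\rceil\le9L$, proving (a).

In one challenge, the weights $w$ of the inner trials sum to at most $2Z/(4Z)=1/2$. Those of the outer trials sum to at most $\pi^2/24<1/2$. If $j$ blocks $p$, then given its pilot a trial succeeds with probability at most $e^{-2\cdot8L/16}=\epsilon w$. Summing over the trials proves (b).

For (c), write $\theta=\theta_{j,k}$ and let $m\le\theta/1024$ be the mean duration of a bout. If $b>x$, then more than $n/10$ pilot bouts last longer than $x$. Markov's inequality and a union bound over subsets give, for $x\ge\theta$,

$$\Pr\{b>x\}\le2^n(m/x)^{n/10}\le(\theta/x)^{n/10}.$$

Integrating yields $\mathbb E(b-\theta)^+\le20\theta/n$. Both claims follow because $n\ge150+50\ln(1+d)$.

For (d), let $x_0$ be the least good cap. A bout lasts less than $x_0$ with probability below $4/5$. The event $b<x_0$ requires at least $9n/10$ such bouts, so its probability is at most $e^{-n/50}\le1/(20(d+1))$. Given a good cap, $*$ takes each capped bout with probability at least $19/20-1/5=3/4$. The trial then fails with probability at most $e^{-L}$, and (6) applies. □

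For the analysis only, define reference weights

$$v_k=\frac13\sum_{h\ge0}\frac{H_h}{H}2^{-|k-h|},\qquad\text{so that}\qquad\sum_{k\ge0}v_k\le1.$$

**Lemma 3.** *(a) Consider finitely many trials recorded in one ledger that starts at zero. For each, let $k$ be its level, $b$ its cap, and $W^+$ the value of $W_k$ just after $b$ is added. For all $z,\gamma>0$,*

$$\sum b\ln\frac{z}{W^+}\le\sum b\ln\frac1{\gamma v_k}+\gamma z.\tag{7}$$

*(b) If $0\le\beta_{j,k}\le2\theta_{j,k}8^{-(k-k_j)^+}$ for all $j\ne *$ and $k\ge0$, then*

$$\sum_{j,k}\beta_{j,k}=O(H),\qquad\sum_{j,k}\beta_{j,k}\ln\frac1{v_k}=O(\Phi).$$

*Proof.* Let $x>0$ be the final value of $W_k$. Since $\ln(z/y)$ decreases in $y$, level $k$ contributes to the left side of (7) at most

$$\int_0^x\ln\frac zy\,dy=x\ln\frac1{\gamma v_k}+x\Big(1+\ln\frac{\gamma v_kz}{x}\Big)\le x\ln\frac1{\gamma v_k}+\gamma v_kz.$$

Summing over $k$ proves (a).

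For (b), we have $\beta_{j,k}=O(t_j2^{-|k-k_j|})$ and

$$\ln(1/v_k)\le\ln3+\ln(H/H_{k_j})+|k-k_j|.$$

Sum over $k$, and use $\sum_jt_j\ln(H/H_{k_j})=H\cdot\mathrm{Ent}$. □

The next lemma shows why the error allowance need not be divided by $r$.

**Lemma 4.** *The probabilities that the confirmations of the actions $p\ne *$ ever finish sum to at most $\delta$.*

*Proof.* Let $\epsilon=\delta/2$, and let $a_p$ be the number of inferior actions that block $p$. By Lemmas 1(a) and 2(b), the confirmation of $p$ finishes with probability at most $\epsilon^{1+a_p}$.

Among any $m$ inferior actions there are at least $m(m-1)/2$ blocking relations. Hence the $m$-th smallest of the numbers $a_p$ is at least $\lceil(m-1)/2\rceil$. The sum in question is therefore at most

$$\epsilon\sum_{m\ge1}\epsilon^{\lceil(m-1)/2\rceil}=\epsilon\,\frac{1+\epsilon}{1-\epsilon}\le\delta.\qquad\square$$

**Lemma 5.** *The duration $V$ of the confirmation of $*$ satisfies*

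$$\mathbb EV=O\big(H(\ln(1/\delta)+\mathrm{Ent})+t_{\max}\ln(1+k_{\max})\big).$$

*Proof.* Let $b_{j,k}$ and $d_{j,k}$ be the cap and index of the level-$k$ trial against $j$. Both are zero if the trial is not reached. By Lemma 2(d), it is reached with probability at most $8^{-(k-k_j)^+}$. Thus the confirmation finishes almost surely, and by Lemma 2(c) the numbers $\mathbb Eb_{j,k}$ satisfy the hypothesis of Lemma 3(b).

Let $z=1+\sum b_{j,k}$. An inner trial has $L\le\ln(8/\delta)+\ln(z/W^+)$. An outer trial has $L=\ln(8/\delta)+2\ln(1+d)$. Since $\ln(z/W^+)\ge0$ for all trials, Lemma 2(a) and (7) with $\gamma=1$ give

$$\frac V{64}\le\ln\frac8\delta\sum b_{j,k}+\sum b_{j,k}\ln\frac1{v_k}+z+2\sum b_{j,k}\ln(1+d_{j,k}).$$

The first three terms have total mean $O(H\ln(1/\delta)+\Phi)$. We split the last sum into three parts. Let $Z_j$ be the value of $Z$ in the challenge against $j$.

*Trials with $k>k_j$.* Suppose that the preceding trial has index $d$. It fails with probability at most $1/(8(d+1))$, and in that case $\ln(1+d_{j,k})\le\ln(d+2)\le d+1$. Hence

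$$\mathbb E\ln(1+d_{j,k})\le8^{-(k-k_j)}.$$

The index is determined before the pilot. By Lemma 2(c), these trials contribute at most $\sum_{k>k_j}2\theta_{j,k}8^{-(k-k_j)}=O(t_j)$ in mean for each $j$.

*Trials with $k\le k_j$ and $Z_j\ge t_{\max}$.* The trial at level $h$ is outer only if $b_{j,0}+\dots+b_{j,h}>Z_j$. So in this case

$$\ln(1+d_{j,k})\le d_{j,k}\le\frac1{t_{\max}}\sum_{h<k}\sum_{i\le h}b_{j,i}.$$

The right side is determined before the pilot at level $k$, and its mean is $O(t_j/t_{\max})=O(1)$. These trials contribute $O(\sum_{k\le k_j}\theta_{j,k})=O(t_j)$ in mean for each $j$.

*Trials with $k\le k_j$ and $Z_j<t_{\max}$.* Here $d_{j,k}\le k\le k_{\max}$, so

$$b_{j,k}\ln(1+d_{j,k})\le(b_{j,k}-\theta_{j,k})^+\ln(1+d_{j,k})+\min(b_{j,k},\theta_{j,k})\ln(1+k_{\max}).$$

By Lemma 2(c), the first terms have total mean $O(H)$. The challenges with $Z_j<t_{\max}$ form an initial segment of the confirmation. The caps of all but the last of them sum to less than $t_{\max}$. In the last, the minima sum to at most $\sum_{k\le k_j}\theta_{j,k}=O(t_{\max})$. The second terms therefore total $O(t_{\max}\ln(1+k_{\max}))$. □

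Call a pass of the search *clean* if $*$ is champion throughout it. Let $G$ be the number of search interactions up to the end of the last pass that is not clean, with $G=0$ if every pass is clean.

**Lemma 6.** *Almost surely all but finitely many passes are clean, and $\mathbb EG=O(\Phi)$.*

*Proof.* *Step 1: a necessary condition for $*$ to be deposed.* Suppose that $*$ is deposed when its credit is $M$. Imagine the first uncompleted trial played to its end, and count it among the trials of the reign.

The caps of completed pilots never total more than the current credit. Hence every completed trial is inner, every trial of the reign has index zero, and every challenge of the reign has $Z\le2M$.

If the last trial is outer, the caps total more than $M$. Otherwise all trials are inner and have $L\le\ln(64M/W^+)$. They use at least $M$ interactions, so Lemma 2(a) and (7) with $z=64M$ and $\gamma=2^{-13}$ give

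$$M\le64\sum b\ln(2^{13}/v_k)+M/2.$$

In both cases,

$$M\le128\sum_{\text{trials of the reign}}b\ln(2^{13}/v_k).\tag{8}$$

*Step 2: independent upper bounds.* In one pass, $*$ challenges each $j$ at most once, and all its pilots have size 150. At the start of the pass, draw the pilot of $*$ against $j$ at level $k$ for every $(j,k)$, and call its cap $b_{j,k}$. Also draw independent uniform variables $U_{j,k}$ on $[0,1]$.

If the corresponding trial occurs, let it fail exactly when $U_{j,k}$ is below its conditional failure probability, and draw its capped bouts given that outcome. This does not change the law of the search. Let $\kappa_j$ be the first $k\ge k_j$ for which $b_{j,k}$ is good and $U_{j,k}\ge1/16$. By Lemma 2(d), the challenge against $j$ never goes above level $\kappa_j$. Define

$$Y_j=128\sum_{k\le\kappa_j}b_{j,k}\ln(2^{13}/v_k),\qquad Y=\sum_{j\ne *}Y_j,\qquad\Psi=\mathbb EY.$$

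The vector $(Y_j)$ is independent of the earlier passes and of the visiting order. Its law is the same in every pass. The event $\{\kappa_j\ge k\}$ is independent of $b_{j,k}$ and has probability at most $8^{-(k-k_j)^+}$. So Lemma 3(b) gives $r-1\le\Psi=O(\Phi)$.

*Step 3: one pass.* If $*$ begins pass $s$ as champion, then by (8) it is deposed with probability at most $u_s:=\Pr\{Y\ge B_s\}$. Since $B_s$ doubles with $s$,

$$\sum_sB_su_s\le2\Psi.\tag{9}$$

Suppose that another action begins the pass as champion. When $*$ is visited, it becomes champion except with probability at most $1/8$, by Lemma 2(b).

List the other actions as $j_1,\dots,j_{r-1}$, in the cyclic visiting order that starts just after $*$. Without conditioning on anything that happens in the pass, this list is uniformly random. So $Y_{j_1},\dots,Y_{j_{r-1}}$ are exchangeable. If $*$ becomes champion and is deposed within the pass, then (8) gives

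$$Y_{j_1}+\dots+Y_{j_m}\ge m2^s\quad\text{for some }m.$$

By (4), this has probability at most $\Psi/((r-1)2^s)\le2\Psi/B_s$.

Let $f_s$ be the probability that $*$ is not champion after pass $s$, with $f_0\le1$ for the initial champion. A union bound gives

$$f_s\le\Big(\frac18+\frac{2\Psi}{B_s}\Big)f_{s-1}+u_s.\tag{10}$$

*Step 4: summation.* Let $s_0$ be the first pass with $B_{s_0}\ge16\Psi$. Since $B_1\le4\Psi$, we have $B_{s_0}\le32\Psi$. Put $x_s=B_sf_{s-1}$. Then $\sum_{s\le s_0}x_s\le64\Psi$.

For $s\ge s_0$, (10) gives $x_{s+1}\le x_s/2+2B_su_s$. With (9), this yields $\sum_{s>s_0}x_s\le x_{s_0}+8\Psi\le40\Psi$.

Pass $s$ is not clean with probability at most $f_{s-1}+u_s$, which is summable. The first $s$ passes use at most $4B_s$ interactions. Therefore

$$\mathbb EG\le4\sum_sB_s(f_{s-1}+u_s)\le424\Psi.\qquad\square$$

**Remark 1.** *The search does not use $\delta$. On its own, it is an LA with no parameter whose champion converges to the optimal action with probability one.*

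**Theorem 1.** *For every $0<\delta\le1/4$, PELA with $q=1$ is $\delta$-correct. On every admissible instance,*

$$\mathbb ET=O\Big(H\big(\ln(1/\delta)+\mathrm{Ent}\big)+t_{\max}\ln(1+k_{\max})\Big).\tag{11}$$

*Apart from the work inside the runs, it performs $O(T+r)$ operations, where a logarithm or a random draw counts as one operation.*

*Proof.* Lemma 4 bounds the error probability. After $G$ iterations of Algorithm 2 the champion is always $*$, and at most $\lceil V/q\rceil$ further iterations are needed. Hence, for every $q$,

$$T\le(q+1)G+(1+1/q)V+1.\tag{12}$$

Lemmas 5 and 6 now give almost sure termination and (11).

For the operation count, keep the unfinished pilot bouts in a list and store each ledger with its running total. Each run, bout, trial and challenge then needs constant bookkeeping and uses at least one interaction. A pass needs $O(r)$ operations for shuffling, and a completed pass uses at least $r-1$ interactions. □

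When the two-action automaton needs no tuning, the leading constant can also be kept.

**Theorem 2.** *Let $D$ and $D'$ be two-action automata. Suppose that on each pair $\{*,j\}$ they have finite mean durations $\tau_j$ and $\tau'_j$, and name $j$ with probability at most $\eta<1/2$ and at most $1/5$, respectively. For each integer $q\ge1$ there is a scheme, using only $D$, $D'$ and $q$, that errs with probability at most $\eta$ and satisfies*

$$\mathbb ET\le\frac{1+1/q}{1-2\eta}\sum_{j\ne *}\tau_j+O\Big(q\sum_{j\ne *}\tau'_j\Big).$$

*If $\eta\le1/5$, taking $D'=D$ and $q=1$ gives $\mathbb ET=O(\sum_j\tau_j)$.*

*Proof.* Run PELA with $A_k=D'$ for all $k$ and $\delta=1/4$. The instance is admissible with $k_j=0$ and $t_j=\tau'_j$, so $\mathrm{Ent}=k_{\max}=0$.

Append a second stage to the confirmation of each $p$. For each $j\ne p$ in turn, it repeats $D$ on $\{p,j\}$ until $p$ has won one run more than it has lost.

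An inferior action achieves this against $*$ with probability at most $\eta/(1-\eta)\le2\eta$, independently of its first stage. By Lemma 4, the total error is at most $2\eta/4\le\eta$.

Action $*$ needs at most $1/(1-2\eta)$ runs on average against each $j$. By Wald's identity, its second stage has mean duration at most $\sum_j\tau_j/(1-2\eta)$. The claim follows from (12) and Lemmas 5 and 6. □

## V. Comparison with Lower Bounds

Let $\mathrm{kl}(x,y)$ be the relative entropy between Bernoulli laws with means $x$ and $y$. We use two known results about unit-variance Gaussian rewards. Both concern algorithms that stop and find the best action with probability at least $1-\delta$ whenever it is unique, where $\delta<0.1$.

- By [9, Theorem 1.1], for means in $[0,1]$ with gaps $\Delta_j$, the expected cost averaged over relabelings is $\Omega(H'(\ln(1/\delta)+\mathrm{Ent}'))$. Here $H'=\sum_j\Delta_j^{-2}$, and $\mathrm{Ent}'$ is the entropy of the shares of $H'$ held by the groups $2^{-i-1}<\Delta_j\le2^{-i}$.
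- By Farrell's theorem [20] (see also [6]), for two actions with gap $\Delta$ we have $\limsup_{\Delta\to0}\mathbb ET/(\Delta^{-2}\ln\ln(1/\Delta))>0$.

**Theorem 3.** *Let $\delta<0.1$ and consider any $\delta$-correct scheme.*

*(a) For all integers $k_j\ge0$ and $t_j\ge2^{k_j}$, some admissible instance with these values has*

$$\mathbb ET\ge H\,\frac{\mathrm{kl}(1-\delta,\delta)}{\mathrm{kl}(4/5,1/5)}.$$

*(b) For all $k_j\ge2$ and $t_j=2^{k_j}$, some admissible instance with these values has $\mathbb ET=\Omega(H(\ln(1/\delta)+\mathrm{Ent}))$.*

*(c) For $r=2$, there are admissible instances with $k_{\max}\to\infty$ along which $\mathbb ET/(t_{\max}\ln k_{\max})$ is bounded away from zero.*

*(d) If the scheme is deterministic, some admissible instance with all $k_j=0$ has $T\ge rH/3$.*

*Proof.* (a) Let a level-$k$ run on $\{*,j\}$ last exactly $\lfloor t_j2^{k-k_j}\rfloor$ interactions. Let $*$ win it with probability $1/2$ if $k<k_j$ and $4/5$ otherwise. Runs on other pairs never end. Let $N_j$ count the completed runs on $\{*,j\}$ at levels $k\ge k_j$, so that $T\ge\sum_jt_jN_j$.

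Fix $j$ and an integer $N$. Form an alternative instance by exchanging the winning probabilities on $\{*,j\}$, and by letting $j$ win every run against any third action after $N+1$ interactions. This instance is admissible with optimal action $j$.

Up to time $N$, the two instances differ only in the outcomes counted by $N_j$. Apply the chain rule and the data processing inequality, as in [21, Lemma 1], to the event that the scheme outputs $*$ by time $N$. Letting $N\to\infty$ gives $\mathbb EN_j\cdot\mathrm{kl}(4/5,1/5)\ge\mathrm{kl}(1-\delta,\delta)$.

(b) Use Gaussian rewards. For $k\ge1$, let $A_k$ compare the sums of $2^{k-1}$ samples from each action. Let $A_0$ take one sample and toss a fair coin. Every environment with a unique best mean is then admissible, so the cited bounds apply to the scheme.

Let $\zeta\approx0.84$ be the $4/5$ quantile of the standard normal law, and take $\Delta_j=2\zeta\,2^{-k_j/2}\le1$. Then (1)–(3) hold with the prescribed values, and $H'=H/(4\zeta^2)$. Each gap group contains at most two levels, so $\mathrm{Ent}'\ge\mathrm{Ent}-\ln2$. Since $\ln(1/\delta)>2\ln2$, some relabeling satisfies (b).

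(c) For the same automata and a small gap $\Delta$, the least valid $k_j$ has $t_j=2^{k_j}$ of order $\Delta^{-2}$. Farrell's theorem gives the claim.

(d) Execute the scheme for $r^2$ interactions on an instance in which no run ends. It cannot stop in this time. Otherwise it would surely err on an admissible instance where some other action wins all its runs after $r^2+1$ interactions.

Let $x(i,j)$ be the number of interactions spent on $\{i,j\}$. Some action $i$ has $\sum_jx(i,j)\le2r$. Now let $i$ win every run against $j$ after exactly $t_j=x(i,j)+1$ interactions. This instance is admissible with all $k_j=0$ and $H\le3r$. The first $r^2$ interactions are unchanged, so $T\ge r^2\ge rH/3$. □

**Remark 2.** *The leading constant in Theorem 2 is optimal. In the instance of (a), take all $k_j=0$ and $D'=A_0$, and let $D$ repeat $D'$ until one action leads by $n$. Then $\eta=1/(1+4^n)$ and*

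$$\tau_j=t_j\,\frac{\mathrm{kl}(1-\eta,\eta)}{\mathrm{kl}(4/5,1/5)}.$$

*The proof of (a) shows that every scheme with the error guarantee of Theorem 2 needs $\sum_j\tau_j$ interactions on average. With $q=\lceil\sqrt n\rceil$, Theorem 2 uses at most $1+O(n^{-1/2})$ times as many, uniformly in $r$ and in the unknown costs $t_j$. For unit costs this is the constant found in [13].*

## VI. Discussion of Applications

### A. Binary feedback

In a P-model environment, action $j$ is rewarded with probability $c_j$. Suppose that the largest of these, $c_*$, is unique. Define

$$\Delta_j=c_*-c_j,\qquad\ell_j=\ln\frac{c_*(1-c_j)}{c_j(1-c_*)}\in(0,\infty].$$

Let $A_k$ sample both actions in each round and stop when one leads by $2^k$ rewards. This is the classical vector-at-a-time rule [22].

**Corollary 1.** *With these automata, PELA errs with probability at most $\delta\le1/4$ in every P-model environment with a unique optimal action. It satisfies (11), where $k_j$ is the least $k\ge0$ with $2^k\ell_j\ge\ln4$ and*

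$$t_j=\frac{2^{k_j+1}}{\Delta_j}\le\frac6{\Delta_j\min(1,\ell_j)}.$$

*In particular, if every $\ell_j\ge\ln2$, then $\mathbb ET=O\big(\ln(1/\delta)\sum_j1/\Delta_j\big)$.*

*Proof.* The gambler's ruin formula gives $\pi_k(*,j)=1/(1+e^{-2^k\ell_j})$, which implies (1) and (2). The lead has drift $\Delta_j$ per round, so Wald's identity gives $T_k(*,j)\le2^{k+1}/\Delta_j$. This is (3). Finally, $2^{k_j}\le\max(1,2\ln4/\ell_j)$. In the last case $k_{\max}\le1$ and $\mathrm{Ent}\le\ln2$. □

In the last case the bound of [9] is of order at least $\sum_j\Delta_j^{-2}$, and that of [11] contains $\sum_j\Delta_j^{-1}\ln\ln(1/\Delta_j)$. The gain comes from allowing runs to stop by themselves. Rare rewards make the runs longer without raising their tuned level.

### B. Other automata and other feedback

- *Existing parameter-free automata.* Theorem 2 applies to the two-action rules of [3]–[5] in any environment where they have finite mean duration and error at most $1/5$ on the pairs containing the optimal action. Their threshold can be left unchanged for every $r$, and no Monte Carlo integration over the actions is needed.
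- *Other objectives.* Suppose that the best action is defined by a quantile or a risk measure. Take a two-sample test with budget $2^k$ that declares $j$ better than $*$ with probability at most $1/5$, and declares $*$ better with probability at least $4/5$ once $k\ge k_j$. If a fair coin decides the inconclusive cases, then (1)–(3) hold with $t_j=2^{k_j}$.
- *Duels.* Suppose that $*$ wins a duel against $j$ with probability $1/2+\Delta_j>1/2$. A majority vote of $2^k$ duels, with ties broken fairly, is admissible with $k_j=\lceil\log_2\Delta_j^{-2}\rceil$ and $t_j=2^{k_j}$. Here (11) avoids the factors $\ln r$ of [14] and needs no transitivity. The bound of [15] can still be smaller when duels between inferior actions are very informative.

## VII. Conclusion

Under conditions (1)–(3), which concern only the pairs containing the optimal action, a tunable two-action automaton yields a parameter-free automaton for any number of actions. The passage from two actions to many costs a constant factor. Removing the tuning adds at most the entropy of the tuned levels and one two-action term.

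The entropy term is proved necessary only when $t_j=2^{k_j}$, and the exact cost for other relations between levels and running times remains open. The constants in PELA were chosen to keep the proofs short. They are large, and we make no claim about its performance on the usual benchmarks. Reducing them, and checking conditions (1)–(3) for the classical pursuit schemes, are natural next steps.
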